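\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TR}{\mathrm{TR}}
\newcommand{\fam}{\mathrm{fam}}
\newcommand{\poly}{\mathrm{poly}}

\title{Learning causal Bayes nets without faithfulness\\ using an optimal number of interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most methods that learn a causal Bayesian network from few interventions assume faithfulness, which forbids causal effects from cancelling. We determine how many interventions are needed without this assumption, for fully observed networks with positive densities. We first show that a family of interventions identifies a network if and only if it cuts every edge of the transitive reduction. We then prove that $\Theta(\log t+\log\log n)$ adaptive interventions are necessary and sufficient to learn a network with $n$ variables and in-degree at most $t\ge2$. Three rounds suffice, and randomization is essential: deterministic algorithms need $\log_2 n$ interventions even for $t=2$. For linear networks we attain the optimal order with polynomial time and sample size, for every $t$. Finally, when the in-degree and the signal strengths are fixed, we recover the full graph in polynomial time from a \emph{constant} number of interventions and $O(\log n)$ samples in total. This holds for linear networks of any out-degree and for discrete networks of bounded out-degree.
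\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
The usual way to learn a causal Bayesian network (CBN) is to find its skeleton from observations and then orient the edges by intervening. If every variable has at most $t$ parents, the skeleton is $(t+1)$-colorable, and $\lceil\log_2(t+1)\rceil$ interventions finish the job. This relies on \emph{faithfulness}, the assumption that the distribution has no independences other than those forced by the graph. Observations cannot confirm faithfulness, and distributions that nearly violate it are common \cite{uhler}.

Without faithfulness the skeleton is hidden. A Gaussian random walk $X_1,\dots,X_m$, for example, can be generated in any order, by drawing each point given the nearest points already drawn on its left and right. Every order gives a network of in-degree at most two with the same observational law, and every pair of variables is an edge in one of these networks. A safe response is to separate all pairs of variables, which takes $\log_2 n$ interventions. We ask how much of this cost is necessary, and whether the minimum can be reached efficiently.

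\paragraph{Related work.}
Bello and Honorio \cite{bello} learn the transitive reduction of a faithful CBN in polynomial time from $n$ single-vertex interventions. They recover the remaining edges with $O(n^2)$ further interventions. Kocaoglu et al.\ \cite{kocaoglu} find the transitive reduction with $O(\log n)$ multiple-vertex interventions. Both works tolerate latent confounders.

For faithful networks without confounders the number of interventions is well understood. About $\log_2 n$ are needed deterministically in the worst case \cite{eberhardt}, the logarithm of the clique number suffices \cite{hauser}, and randomization lowers the worst case to $\Theta(\log\log n)$ \cite{hu}. Choo et al.\ \cite{choo} show that a family of interventions verifies such a network exactly when it cuts every covered edge.

Less is known without faithfulness. Linear models can be identified from $O(\log n)$ interventions that separate all ordered pairs, even with cycles and confounders \cite{hyttinen12,hyttinen13}. Acharya et al.\ \cite{acharya} learn sparse discrete models from $O(\log n)$ interventions when the graph is given. Mazaheri et al.\ \cite{mazaheri} study interventional discovery under a relaxed form of faithfulness. We know of no earlier method that uses $o(\log n)$ perfect interventions and works for all binary, or all Gaussian, networks of in-degree two.

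\begin{remark}
Following \cite{bello}, we count each choice of a target set as one intervention. The values assigned to the targets may change between samples. The number of distinct assignments, called experiments in \cite{bello}, is at most the total number of samples. Passive observation is not counted as an intervention.
\end{remark}

\paragraph{Contributions.}
We characterize interventional equivalence without faithfulness (Theorem~\ref{thm:equiv}). The edges of the transitive reduction take over the role that covered edges play under faithfulness. Our main result is that learning takes $\Theta(\log t+\log\log n)$ interventions (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For sparse graphs this is exponentially fewer than separating all pairs. It also shows that the worst-case price of dropping faithfulness is an additive $\log\log n$, up to constant factors. For linear networks the algorithm runs in fully polynomial time (Theorem~\ref{thm:poly}). With fixed signal strengths, we remove the dependence on $n$ from the number of interventions and use only logarithmically many samples (Theorems~\ref{thm:discrete} and~\ref{thm:linear}). Table~\ref{tab} compares the results.

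\begin{table}[ht]
\centering
\caption{Recovery of the full graph. ``Exact'' means that the method is given exact distributions. Signal parameters are treated as constants in the $O(\cdot)$ sample bounds. All finite-sample results of this paper run in polynomial time.}
\label{tab}
\small
\begin{tabular}{@{}lllll@{}}
\toprule
Source & Networks & Faithfulness & Interventions & Total samples\\
\midrule
\cite{bello} & discrete & yes & $O(n^2)$ & $O(n^22^t\log n)$\\
\cite{bello} & continuous & yes & $O(n^2)$ & $O(n^2\log n)$\\
\cite{hauser} & general & yes & $\lceil\log_2(t+1)\rceil$ & exact\\
\cite{hyttinen12,hyttinen13} & linear & no & $O(\log n)$ & exact\\
\midrule
Thms.~\ref{thm:upper}, \ref{thm:lower} & general, positive & no & $\Theta(\log t+\log\log n)$ & exact\\
Thms.~\ref{thm:lower}, \ref{thm:poly} & linear & no & $\Theta(\log t+\log\log n)$ & polynomial\\
Thm.~\ref{thm:discrete} & discrete, fixed degree and signal & no & $O(1)$ & $O(\log n)$\\
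Thm.~\ref{thm:linear} & linear, fixed $t$ and signal & no & $O(1)$ & $O(\log n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Let $V=[n]=\{1,\dots,n\}$. Each variable $X_v$ has a reference probability measure $\lambda_v$, which is uniform if its domain is finite and standard Gaussian if its domain is $\mathbb R$. Densities are taken with respect to the product of these measures, and identities between them hold almost everywhere. A function \emph{depends on} $x_u$ if it is not equal to a function of the other coordinates.

\begin{definition}[CBN]
A CBN is a family $f=(f_v)_{v\in V}$ of positive functions of $x$, called mechanisms, with $\int f_v\,d\lambda_v=1$. Its graph $G$ has an edge $u\to v$ when $u\ne v$ and $f_v$ depends on $x_u$. This graph is required to be acyclic.
\end{definition}

We write $\pi(v)$ for the parents of $v$, and $\fam(v)=\pi(v)\cup\{v\}$ for its family. Throughout, $t\ge1$ is an upper bound on the in-degree. The \emph{moral graph} joins two vertices if some family contains both. The \emph{transitive reduction} $\TR(G)$ consists of the edges $u\to v$ for which there is no longer directed path from $u$ to $v$. Components and colorings of a directed graph refer to its skeleton.

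An intervention on $S\subseteq V$ draws each $X_v$, $v\in S$, independently from $\lambda_v$. We call $A=V\setminus S$ the \emph{free set}. The resulting density is
\[
f_A=\prod_{v\in A}f_v .
\]
It also determines the law under every fixed assignment to $X_S$. The observational density is $f_V$.

\begin{definition}[Cuts and cells]
A family $\mathcal I$ of subsets of $V$ \emph{cuts} a pair of vertices if some member contains exactly one of them. The \emph{cells} of $\mathcal I$ are the maximal sets containing no cut pair. They partition $V$.
\end{definition}

The next operation is the classical arc reversal \cite{shachter}.

\begin{definition}[Reversal]
To \emph{reverse} an edge $u\to v$ of $\TR(G)$, replace $f_v$ and $f_u$ by
\[
f'_v=\int f_uf_v\,d\lambda_u,\qquad f'_u=f_uf_v/f'_v .
\]
\end{definition}

The result is again a CBN. Indeed, no ancestor of $v$ other than $u$ and $v$ is a descendant of $u$, so some topological order has $u$ immediately before $v$. Exchanging them gives a topological order of the new graph. In particular, the new graph does not contain $u\to v$. Note that $f'_uf'_v=f_uf_v$.

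\subsection{Assumptions}

\begin{assumption}
The data come from a CBN as defined above. Thus its mechanisms are positive and there are no latent confounders.
\end{assumption}

\begin{assumption}
Any subset of the variables can be intervened on, and each sample shows all variables.
\end{assumption}

We assume no form of faithfulness. The finite-sample results need a lower bound on how much each parent changes the mechanism of its child. Effects along different paths may still cancel exactly.

\section{Algorithms and Sample Complexity}

All proofs are in Appendix~\ref{app}.

\subsection{Identifiability and the Transitive Reduction}

A product of mechanisms retains the following information, whatever cancellations occur.

\begin{proposition}\label{prop:factor}
Let $A\subseteq V$.
\begin{enumerate}
\item[(i)] For $u\notin A$, the function $f_A$ depends on $x_u$ if and only if $u$ has a child in $A$.
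\item[(ii)] The function $f_A$ determines the components of the induced graph $G[A]$.
\item[(iii)] If $v\in A$ has no parent in $A$, then $f_v$ is the conditional density of $X_v$ given $X_{V\setminus A}$ under $f_A$.
\end{enumerate}
\end{proposition}

The next theorem is a counterpart, for individual networks, of Chickering's transformational characterization of Markov equivalence \cite{chickering}.

\begin{theorem}\label{thm:equiv}
For two CBNs $f,g$ and a family $\mathcal I$, the following are equivalent.
\begin{enumerate}
\item[(a)] They have the same observational law and the same law under every intervention in $\mathcal I$.
\item[(b)] $f_C=g_C$ for every cell $C$ of $\mathcal I$.
\item[(c)] $g$ is obtained from $f$ by repeatedly reversing an edge of the current transitive reduction that $\mathcal I$ does not cut.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Observation and the interventions in $\mathcal I$ distinguish $f$ from every other CBN if and only if $\mathcal I$ cuts every edge of $\TR(G)$. The smallest such family has $\lceil\log_2\chi(\TR(G))\rceil$ members, where $\chi$ is the chromatic number.
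\end{corollary}

To \emph{probe} a coloring of $V$ with $q$ colors, write the colors in binary and, for each bit, intervene on the vertices where that bit is one. By part (b), these $\lceil\log_2q\rceil$ interventions determine $f_C$ for all $q$ color classes $C$.

\subsection{Algorithm for Learning CBNs in Three Rounds}

If all degrees were small, a random coloring would break $G$ into small monochromatic components, which Proposition~\ref{prop:factor}(ii) would reveal. The difficulty is that out-degrees are unbounded. A vertex with many children keeps many of them under any random coloring with few colors.

The first round therefore arranges the vertices in layers, so that each vertex has few children in its own layer. Building the layers with one intervention each would cost about $\log n$ interventions. We instead reserve a separate random sample of vertices for each layer, and probe all the samples together. Layerings of this kind appear in distributed graph algorithms \cite{barenboim}, where sampling is also used to accelerate them \cite{ghaffari}. The second round uses the shattering idea of \cite{beck}.

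\begin{algo}\label{alg:main}
Given $t$ and $\delta\in(0,1)$, set $Q=\max\{2t,\lceil\log_2(8n/\delta)\rceil\}$ and $d=9Q^2$.
\begin{enumerate}
\item Give each vertex an independent uniform color $(a(v),b(v))\in[2Q]\times[2t]$, and probe this coloring. For $v$ in class $C$, let $E(v)$ be the set of $u\notin C$ such that, under $f_C$, the conditional density of $X_v$ given $X_{V\setminus C}$ depends on $x_u$. If $|E(v)|>t$, reset $E(v)=\varnothing$.

For $s\in\{0,Q\}$, let $H^s_1=V$, and for $i=1,\dots,Q$ let
\[
H^s_{i+1}=\{u\in H^s_i:\ a(u)\ne s+i,\ \text{and } u\in E(v)\text{ for some }v\in H^s_i\text{ with }a(v)=s+i\}.
\]
Give $u$ the label $(s,i)$, where $s$ is the value with $a(u)\notin\{s+1,\dots,s+Q\}$ and $i$ is the largest index with $u\in H^s_i$.
\item Draw independent uniform $c(v)\in[2d^2]$, and probe the coloring $v\mapsto(\text{label of }v,\ c(v))$. For each class $C$, find the components of $G[C]$.
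\item Number the vertices of each component $1,2,\dots$, and probe this numbering. No cell of the interventions from rounds 2 and 3 contains an edge. Read off every mechanism using Proposition~\ref{prop:factor}(iii).
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:upper}
Given exact distributions, Algorithm~\ref{alg:main} always returns the true CBN. If the in-degree is at most $t$, then with probability at least $1-\delta$ it uses $O(\log Q)=O(\log t+\log\log(8n/\delta))$ interventions.
\end{theorem}

Both terms are necessary, however many rounds are allowed.

\begin{theorem}\label{thm:lower}
Let $2\le t<n$. Consider either the binary CBNs or the linear Gaussian CBNs with $n$ vertices and in-degree at most $t$. Suppose an adaptive algorithm receives exact distributions, uses at most $k$ interventions, and returns the graph of each such network with probability at least $1/2$. Then
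\[
k\ \ge\ \max\{\log_2\log_2n,\ \tfrac1{12}\log_2t\}-O(1).
\]
If the algorithm is deterministic, then $k\ge\lceil\log_2n\rceil$.
\end{theorem}

The deterministic bound is attained by probing the coloring that gives each vertex its own color.

\paragraph{Linear networks.}
We now implement Algorithm~\ref{alg:main} from samples, in the additive sub-Gaussian noise (ASGN) model of \cite{bello}.

\begin{definition}[Regular ASGN network]
An ASGN network satisfies $X_v=\sum_{u\in\pi(v)}W_{vu}X_u+N_v$, where the $N_v$ are independent, centered, and have variances $\sigma_v^2$. For $\Lambda\ge2$, it is \emph{$\Lambda$-regular} if every $\sigma_v$ and every nonzero $|W_{vu}|$ lies in $[1/\Lambda,\Lambda]$, and $\E e^{zX_v}\le e^{\Lambda^2z^2/2}$ for all $v$ and $z\in\mathbb R$, under every choice of free set.
\end{definition}

Let $\Sigma^A$ be the covariance matrix under free set $A$, and let $\Sigma=\Sigma^V$. Define
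\[
w_v=\frac1{\sigma_v}\Bigl(e_v-\sum_{u\in\pi(v)}W_{vu}e_u\Bigr),\qquad K_A=\sum_{v\in A}w_vw_v^\top,\qquad I_A=\sum_{v\in A}e_ve_v^\top .
\]
Under free set $A$, the variables $w_v^\top X$ for $v\in A$ and $X_v$ for $v\notin A$ are orthonormal. Hence
\begin{equation}\label{eq:K}
(\Sigma^A)^{-1}=K_A+I_{V\setminus A},\qquad K_A\,\Sigma\,K_B=K_{A\cap B}.
\end{equation}
The second identity is an explicit and numerically stable form of Theorem~\ref{thm:equiv}(b).

\begin{theorem}\label{thm:poly}
Given $t$, $\Lambda$ and $\delta$, the graph of any $\Lambda$-regular ASGN network of in-degree at most $t$ can be learned, with probability at least $1-\delta$, from $O(\log t+\log\log(8n/\delta))$ interventions in three rounds. The sample size and running time are $\poly(n,\Lambda,1/\delta)$, with an exponent independent of $t$.
\end{theorem}

\subsection{Recovery from a Constant Number of Interventions}

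The networks behind the $\log\log n$ lower bound have signals that weaken slowly with $n$; the Gaussian ones are $O(\log^2n)$-regular. We now show that with fixed signal strengths the number of interventions need not grow at all.

Suppose first that all out-degrees are at most $\Delta$, where $\Delta\ge1$. The moral graph then has maximum degree at most $D=t(\Delta+1)$. Like the partially-correct path queries of \cite{bello}, the following query has to be right only in certain cases.

\begin{definition}[Moral query]
A moral query for a free set $C$ returns a set of edges of the moral graph. This set must include every edge $u\to v$ such that $v\in C$ and $u,v$ have no common child in $C$.
\end{definition}

\begin{algo}\label{alg:moral}
Start with the empty graph $\Gamma$ on $V$. Repeat $\Delta+1$ times: properly color $\Gamma$ with at most $D+1$ colors, make a moral query for each color class, and add all returned pairs to $\Gamma$. Finally, return a proper coloring of $\Gamma$ with at most $D+1$ colors.
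\end{algo}

\begin{proposition}\label{prop:moral}
At the end of Algorithm~\ref{alg:moral}, $\Gamma$ contains the skeleton of $G$.
\end{proposition}

One more intervention per color class then exposes every mechanism, by Proposition~\ref{prop:factor}(iii).

\paragraph{Discrete random variables.}
Assume that every domain has at least two values and every entry of every conditional probability table is at least $\alpha$. Assume also that for every edge $u\to v$, two assignments to $\pi(v)$ differing only at $u$ change some conditional probability of $X_v$ by at least $\gamma$.

\begin{theorem}\label{thm:discrete}
Given $t,\Delta,\alpha,\gamma$ and $\delta$, the graph of such a discrete CBN can be learned, with probability at least $1-\delta$, from $O(t\Delta^2)$ interventions with $m=\alpha^{-O(t\Delta)}\gamma^{-2}\log(n/\delta)$ samples each. The running time is $n^{O(t\Delta)}\poly(m)$.
\end{theorem}

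\paragraph{Continuous random variables.}
For ASGN networks no bound on the out-degree is needed. We cannot compute the true noise variables from a covariance matrix, but a convex program finds substitutes for them. Bessel's inequality shows that any feasible substitutes expose part of the family of almost every child of each vertex. Write $z_+=\max\{z,0\}$.

\begin{algo}\label{alg:hubs}
Set $L=(t+1)\Lambda$ and $\varepsilon=1/(10t\Lambda^4)$. Start with the single block $V$. Repeat $t$ times the following steps, for every current block $B$.
\begin{enumerate}
\item Set all variables outside $B$ to zero, and compute an estimate $\hat\Sigma$ of the covariance of $X_B$.
\item Find $M\in\mathbb R^{B\times B}$ whose rows have $\ell_1$-norm at most $L$ and which satisfies
\begin{equation}\label{eq:program}
(M\hat\Sigma)_{pp}\ge\Lambda^{-2}-\varepsilon,\qquad
\sum_{u\in B}\bigl(|(M\hat\Sigma)_{up}|-\varepsilon\bigr)_+^2\le\Lambda^4\qquad\text{for all }p\in B.
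\end{equation}
\item Join distinct $u,p\in B$ if $|(M\hat\Sigma)_{up}|>2\varepsilon$. Color this graph greedily in a degeneracy order, and replace $B$ by the color classes.
\end{enumerate}
Then run Algorithm~\ref{alg:moral} inside each block, with the variables outside the block set to zero.
\end{algo}

\begin{theorem}\label{thm:linear}
Given $t$, $\Lambda$ and $\delta$, the graph of any $\Lambda$-regular ASGN network of in-degree at most $t$ can be learned, with probability at least $1-\delta$, from $(t\Lambda)^{O(t)}$ interventions with $\poly(t,\Lambda)\log(n/\delta)$ samples each. The running time is $\poly(n,\Lambda,\log(1/\delta))$.
\end{theorem}

\section{Extensions}

\paragraph{Unknown in-degree.}
Algorithm~\ref{alg:main} can be run without knowing $t$. Let $Q_0=\lceil\log_2(8n/\delta)\rceil$, and try the bounds $Q_0,Q_0^2,Q_0^4,\dots$ in turn. For each bound run rounds 1 and 2, and continue to round 3 only if every component has at most $Q$ vertices. The output is always correct. By the proof of Theorem~\ref{thm:upper}, the first bound that is at least $t$ succeeds with probability at least $1-\delta$. The costs grow geometrically, so the total is still $O(\log t+\log Q_0)$.

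\paragraph{Single-vertex interventions.}
By Corollary~\ref{cor}, single-vertex interventions identify a CBN exactly when their targets form a vertex cover of $\TR(G)$. Every vertex with a child belongs to such a cover or is a parent of one of its members. If $n'$ vertices have children, at least $n'/(t+1)$ single-vertex interventions are therefore needed. So multiple-vertex interventions are essential for our bounds.

\section{Future Work}

For discrete networks of unbounded out-degree, Theorem~\ref{thm:upper} gives the optimal number of interventions but no bound on time or sample size. An efficient implementation in that case remains open. The polynomial in Theorem~\ref{thm:poly} has large degree, and we do not know whether the optimal number of interventions is compatible with logarithmic sample size. It is also open whether two rounds suffice. Finally, all our results exclude latent confounders, and it would be useful to know how much confounding they can tolerate.

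\begin{thebibliography}{99}\small
\bibitem{acharya} J. Acharya, A. Bhattacharyya, C. Daskalakis and S. Kandasamy. Learning and testing causal models with interventions. \emph{NeurIPS}, 2018.
\bibitem{barenboim} L. Barenboim and M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. \emph{Distributed Computing}, 2010.
\bibitem{beck} J. Beck. An algorithmic approach to the Lov\'asz local lemma. I. \emph{Random Structures and Algorithms}, 1991.
\bibitem{bello} K. Bello and J. Honorio. Computationally and statistically efficient learning of causal Bayes nets using path queries. \emph{NeurIPS}, 2018. arXiv:1706.00754.
\bibitem{bresler} G. Bresler, E. Mossel and A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. \emph{SIAM Journal on Computing}, 2013.
\bibitem{cai} T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{JASA}, 2011.
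\bibitem{chickering} D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. \emph{UAI}, 1995.
\bibitem{choo} D. Choo, K. Shiragur and A. Bhattacharyya. Verification and search algorithms for causal DAGs. \emph{NeurIPS}, 2022.
\bibitem{eberhardt} F. Eberhardt, C. Glymour and R. Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among $N$ variables. \emph{UAI}, 2005.
\bibitem{ghaffari} M. Ghaffari, S. Lattanzi and S. Mitrovi\'c. Improved parallel algorithms for density-based network clustering. \emph{ICML}, 2019.
\bibitem{hauser} A. Hauser and P. B\"uhlmann. Two optimal strategies for active learning of causal models from interventional data. \emph{International Journal of Approximate Reasoning}, 2014.
\bibitem{hu} H. Hu, Z. Li and A. Vetta. Randomized experimental design for causal graph discovery. \emph{NIPS}, 2014.
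\bibitem{hyttinen12} A. Hyttinen, F. Eberhardt and P. O. Hoyer. Learning linear cyclic causal models with latent variables. \emph{JMLR}, 2012.
\bibitem{hyttinen13} A. Hyttinen, F. Eberhardt and P. O. Hoyer. Experiment selection for causal discovery. \emph{JMLR}, 2013.
\bibitem{kocaoglu} M. Kocaoglu, K. Shanmugam and E. Bareinboim. Experimental design for learning causal graphs with latent variables. \emph{NIPS}, 2017.
\bibitem{mazaheri} B. Mazaheri, J. Zhang and C. Uhler. Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816, 2026.
\bibitem{shachter} R. D. Shachter. Evaluating influence diagrams. \emph{Operations Research}, 1986.
\bibitem{suk} A. Suk and I. Tomon. Hasse diagrams with large chromatic number. \emph{Bulletin of the London Mathematical Society}, 2021.
\bibitem{tian} J. Tian and J. Pearl. A general identification condition for causal effects. \emph{AAAI}, 2002.
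\bibitem{uhler} C. Uhler, G. Raskutti, P. B\"uhlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. \emph{Annals of Statistics}, 2013.
\end{thebibliography}

\appendix
\section{Detailed Proofs}\label{app}

In the proofs, ``last'' and ``later'' refer to a fixed topological order of $G$ unless another order is named.

\subsection{Proof of Proposition \ref{prop:factor}}

\begin{proof}
List $A$ as $v_1,\dots,v_k$ in topological order. Integrating $f_A$ over $x_{v_k},\dots,x_{v_{i+1}}$ leaves $f_{v_1}\cdots f_{v_i}$. Thus, as in \cite{tian}, each $f_{v_i}$ is a ratio of two marginals of $f_A$. It is the conditional density, under $f_A$, of $X_{v_i}$ given $X_{V\setminus A}$ and $X_{v_1},\dots,X_{v_{i-1}}$.

(i) If $f_A$ does not depend on $x_u$, then neither do these ratios, so $u$ has no child in $A$. The converse is immediate.

(ii) Split $A$ into $A_1$ and $A_2$. If no edge joins the parts, the factorization $f_A=f_{A_1}f_{A_2}$ shows that $X_{A_1}$ and $X_{A_2}$ are independent given $X_{V\setminus A}$. Conversely, under this independence the conditional density above does not depend on the variables of the part not containing $v_i$. So no edge joins the parts. Hence $f_A$ determines all splits with no crossing edge, and therefore the components.

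(iii) Under $f_A$, the variable $X_v$ is drawn from $f_v$ using only the intervened values.
\end{proof}

\subsection{Proof of Theorem \ref{thm:equiv} and Corollary \ref{cor}}

\begin{proof}
Reversing an uncut edge preserves the product of two mechanisms in one cell, so (c) implies (b). Every free set in (a) is a union of cells, so (b) implies (a).

Assume (a), and let $\mathcal A$ consist of the members of $\mathcal I$ and their complements. Since $f_S=f_V/f_{V\setminus S}$, we have $f_A=g_A$ for all $A\in\mathcal A$. Fix topological orders $\rho$ for $f$ and $\tau$ for $g$. We transform $\rho$ into $\tau$, starting from the end.

Suppose the two orders share a suffix, possibly empty, and let $R\neq\varnothing$ be the set of the other vertices. The mechanisms of a vertex in the suffix agree, because both equal its observational conditional density given the same predecessors. Therefore
\[
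f_{A\cap R}=g_{A\cap R}\qquad\text{for all }A\in\mathcal A .
\]
Let $z$ be the last vertex of $R$ in $\tau$. If it is not last in $R$ under $\rho$, let $v\in R$ be its immediate successor in $\rho$.

If $z\to v$ is not an edge of $f$, exchange $z$ and $v$ in $\rho$ and leave $f$ unchanged. Otherwise $z\to v$ lies in the transitive reduction, since its ends are consecutive. We claim it is not cut. If it were, some $A\in\mathcal A$ would contain $v$ but not $z$. Then $f_{A\cap R}$ would depend on $x_z$, by Proposition~\ref{prop:factor}(i). But $g_{A\cap R}$ does not, because all of $A\cap R$ precedes $z$ in $\tau$. So we may reverse this edge and exchange $z$ and $v$ in $\rho$. Condition (a) is preserved.

Repeating this step moves $z$ to the end of $R$ and lengthens the common suffix. Eventually $\rho=\tau$, and then all mechanisms agree. This proves (c).

For the corollary, if every edge of $\TR(G)$ is cut, no reversal is available and (c) forces $g=f$. If some edge is uncut, reversing it gives a different graph with the same data. Finally, the cells of $k$ sets form a partition into at most $2^k$ parts, and probing realizes every such partition.
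\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
By Theorem~\ref{thm:equiv}, the data determine each $f_C$ that the algorithm uses. The ends of an edge either lie in different classes in round 2, or lie in one component and receive different numbers. So the output is always correct.

To count interventions we use only the following property.
\begin{quote}
(P) The set $E(v)$ is determined by $v$ and its color class $C$, has at most $t$ elements, and equals $\pi(v)$ whenever $\pi(v)\cap C=\varnothing$.
\end{quote}
It holds by construction and Proposition~\ref{prop:factor}(iii).

\emph{The layers end.} Fix $s\in\{0,Q\}$ and $i\in[Q]$, and write $H_i=H_i^s$. Condition on all color classes whose first coordinate lies in $\{s+1,\dots,s+i-1\}$. By (P), they determine $H_i$, and $H_i$ is disjoint from them. The vertices outside these classes have independent colors, uniform on the remaining $2t(2Q-i+1)$ values.

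Each $v\in H_i$ has $a(v)=s+i$ with probability at most $1/Q$, and then contributes at most $t$ vertices to $H_{i+1}$. Hence $\E|H_{i+1}|\le\frac12\E|H_i|$, and
\[
\Pr(H_{Q+1}\ne\varnothing)\le n2^{-Q}.
\]

\emph{Few children share a label.} Keep the same conditioning. Call $v\in H_i$ \emph{good} if $a(v)=s+i$ and no parent of $v$ has the same color as $v$. Reveal the remaining colors in topological order. Whatever has been revealed before $v$, at least $t$ of the $2t$ colors with first coordinate $s+i$ are unused by its parents. So $v$ is good with conditional probability at least $t/(4tQ)=1/(4Q)$.

If a fixed vertex $u$ has more than $8Q^2$ children in $H_i$, the probability that none of them is good is therefore at most
\[
\bigl(1-1/(4Q)\bigr)^{8Q^2}\le e^{-2Q}.
\]
Exclude these events for all $u,i,s$, and exclude the two events $H^s_{Q+1}\ne\varnothing$.

Let $u$ have label $(s,i)$. Then $i\le Q$, $a(u)\ne s+i$ and $u\in H_i\setminus H_{i+1}$. A good child $v$ would have $u\in E(v)$ by (P), which would put $u$ in $H_{i+1}$. So $u$ has no good child, and hence has at most $8Q^2$ children in $H_i$. These include all its children with the same label. The graph $G'$ of edges between equally labeled vertices thus has maximum degree at most $8Q^2+t\le d$.

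\emph{The components are small.} A connected set of $Q+1$ vertices in $G'$ is the vertex set of a walk with $2Q$ steps around a spanning tree. There are at most $nd^{2Q}$ such sets, and $c$ is constant on a given one with probability $(2d^2)^{-Q}$. So, except with probability $n2^{-Q}$, every component found in round 2 has at most $Q$ vertices.

The total failure probability is at most
\[
2n2^{-Q}+2nQe^{-2Q}+n2^{-Q}\le5n2^{-Q}\le5\delta/8 .
\]
Otherwise the three colorings have at most $4Qt$, $4(Q+1)d^2$ and $Q$ colors. Probing them takes $O(\log Q)$ interventions.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\mathcal F$ be a finite family of CBNs with a common observational law. Its members have distinct graphs, since a graph and this law determine the mechanisms. Call $\mathcal F$ \emph{$k$-hard} if every deterministic adaptive strategy with $k$ interventions receives identical answers on some two members. As in \cite{hu}, we pass to randomized algorithms by taking disjoint copies. The proof is the usual one for parallel repetition of interactive proofs.

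\begin{lemma}\label{lem:copies}
Suppose $\mathcal F$ is $k$-hard. Form the disjoint union of $|\mathcal F|$ independent uniformly random members of $\mathcal F$. Any randomized algorithm with $k$ interventions returns its graph with probability at most $1/e$.
\end{lemma}

\begin{proof}
Let $T_k(\mathcal F)$ be the largest number of distinct answer sequences that a deterministic strategy can receive. Then $T_0(\mathcal F)=1$ and
\[
T_k(\mathcal F)=\max_S\sum_hT_{k-1}(\mathcal F_{S,h}),
\]
where $\mathcal F_{S,h}$ ranges over the nonempty subfamilies giving answer $h$ to the intervention $S$. On a disjoint union, an intervention is a pair of interventions and its answer is equivalent to the pair of answers. Induction on $k$ gives $T_k(\mathcal F\times\mathcal F')=T_k(\mathcal F)T_k(\mathcal F')$.

A deterministic strategy is correct on at most one network per answer sequence. Since $T_k(\mathcal F)\le|\mathcal F|-1$, its success probability is at most $(1-1/|\mathcal F|)^{|\mathcal F|}\le1/e$. Averaging gives the same bound for randomized algorithms.
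\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We give two hard families on $m$ vertices with $m|\mathcal F|\le n$. Lemma~\ref{lem:copies} then applies after padding with isolated vertices.

\emph{Dependence on $n$.} Let $X_1,\dots,X_m$ be a Gaussian random walk with standard increments. In the binary case, use the stationary Markov chain that flips its state with probability $1/4$. Any two of these variables are dependent. Each ordering of $[m]$ gives a CBN by the chain rule; let $\mathcal F$ be the set of these CBNs.

By the Markov property, each mechanism depends only on the nearest previously generated index on each side. So the in-degree is at most two. These indices are determined by the binary search tree obtained by inserting the indices in the given order. Hence $|\mathcal F|\le4^m$.

We claim that $\mathcal F$ is $k$-hard if $2^k<m$. Start with $U_0=[m]$. When the strategy chooses $S_j$, let $U_j$ be the larger of $U_{j-1}\cap S_j$ and $U_{j-1}\setminus S_j$. Restrict to orderings that begin with $U_j$, continue with $U_{j-1}\setminus U_j$ in increasing order, and then follow the earlier restrictions.

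For all these orderings, $f_{U_j}$ is the marginal density of $X_{U_j}$, and the mechanisms outside $U_j$ are the same. Since $U_j$ lies on one side of $S_j$, they all give the same answer. After $k$ steps, $U_k$ contains two vertices $u,v$. Orderings beginning with $u,v$ and with $v,u$ remain, and they give the edges $u\to v$ and $v\to u$ respectively. This proves the claim.

Taking $m=n$ gives the deterministic bound. Taking $m=\lfloor\frac13\log_2n\rfloor$ gives $m|\mathcal F|\le8^m\le n$, and so $k\ge\log_2\log_2n-O(1)$ for randomized algorithms.

In the Gaussian case, the Brownian bridge formulas show that the weights into each vertex lie in $[1/m,1]$ and sum to at most one. The noise variances lie in $[1/2,m]$. These networks are therefore $m^2$-regular.

\emph{Dependence on $t$.} Suk and Tomon \cite{suk} proved that for every $m$ there is a Hasse diagram on $m$ vertices with chromatic number $\Omega(m^{1/4})$. A Hasse diagram is an acyclic graph $G_0$ with $\TR(G_0)=G_0$. Take $m=\min\{t+1,\lfloor n^{1/3}\rfloor\}$, and let $f$ be any binary, or linear Gaussian, CBN with graph $G_0$.

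Let $\mathcal F$ consist of $f$ and its single-edge reversals. These networks are of the same type as $f$, have in-degree at most $m-1\le t$, and number at most $m^2$. If $2^k<\chi(G_0)$, the interventions that a strategy performs on $f$ leave some edge uncut. Reversing that edge changes none of the answers, so $\mathcal F$ is $k$-hard. Therefore $k\ge\frac14\log_2m-O(1)\ge\frac1{12}\log_2t-O(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}

We use a standard consequence of Bernstein's inequality for products of sub-Gaussian variables. In a $\Lambda$-regular network and for $\eta\le1$,
\begin{equation}\label{eq:bern}
O\bigl(\Lambda^4\eta^{-2}\log(n/\delta')\bigr)
\end{equation}
samples estimate all entries of a covariance matrix within $\eta$, with probability at least $1-\delta'$. Each intervention uses fresh samples, so this applies to adaptively chosen interventions as well.

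\begin{proof}
Let $\|\cdot\|$ be the operator norm and put $\kappa=n^2\Lambda^4$. Every variance is at most $\Lambda^2$, and $\|w_v\|^2\le n\Lambda^4$. So $\Sigma^A$ and its inverse have norm at most $\kappa$ for every $A$. Let $k=O(\log(nQ))$ bound the number of interventions in every run. Set
\[
\varepsilon=\frac{\delta}{32n^2\Lambda^3},\qquad \eta=\frac{\varepsilon}{32k\kappa^6}.
\]
By \eqref{eq:bern}, polynomially many samples ensure that all empirical covariances, including the observational one $\hat\Sigma$, have operator error at most $\eta$. This fails with probability at most $\delta/8$.

\emph{Estimating the cells.} If $\|Z^{-1}\|\le\kappa$, then perturbing $Z$ by $\zeta\le1/(2\kappa)$ changes its inverse by at most $2\kappa^2\zeta$. The first identity in \eqref{eq:K}, together with $K_{V\setminus A}=K_V-K_A$, thus gives estimates $\hat K_A$ with error at most $4\kappa^2\eta$ for every free set used and for its complement.

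A cell is an intersection $C=A_1\cap\dots\cap A_j$ of $j\le k$ such sets. Put
\[
\tilde K_C=\hat K_{A_1}\hat\Sigma\hat K_{A_2}\hat\Sigma\cdots\hat\Sigma\hat K_{A_j},\qquad
\tilde\Sigma^C=(\tilde K_C+I_{V\setminus C})^{-1}.
\]
The matrix $\Sigma^{1/2}\tilde K_C\Sigma^{1/2}$ is an alternating product of the factors $\Sigma^{1/2}\hat K_{A_i}\Sigma^{1/2}$ and $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. Each factor is within $4\kappa^3\eta$ of its exact value. By \eqref{eq:K}, the exact values are orthogonal projections with product $\Sigma^{1/2}K_C\Sigma^{1/2}$. Consequently,
\[
\|\tilde K_C-K_C\|\le\kappa\bigl((1+4\kappa^3\eta)^{2k}-1\bigr)\le16k\kappa^4\eta\le\varepsilon,
\qquad
\|\tilde\Sigma^C-\Sigma^C\|\le32k\kappa^6\eta=\varepsilon .
\]

\emph{Round 1.} Draw $\theta$ uniformly from $[\frac1{4\Lambda},\frac3{4\Lambda}]$. For $v\in C$, let $E(v)=\{u\notin C:|\tilde\Sigma^C_{vu}|>\theta\}$, reset to $\varnothing$ if it has more than $t$ elements.

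If $v$ has no parent in $C$, then $\Sigma^C_{vu}=W_{vu}$ for all $u\notin C$. So for every fixed $\theta$, the same rule applied to the exact matrices satisfies (P). The two rules agree unless $\theta$ is within $\varepsilon$ of one of at most $n^2$ numbers $|\Sigma^C_{vu}|$. These numbers are independent of $\theta$, so this has probability at most $4n^2\Lambda\varepsilon\le\delta/8$.

\emph{Round 2.} Join $u,v\in C$ if $|(\tilde K_C)_{uv}|>\Lambda^{-3}/2$. We claim that this graph has the same components as $G[C]$. If $u,v$ lie in different components of $G[C]$, no family of a vertex of $C$ contains both, so $(K_C)_{uv}=0$.

Conversely, split a component into two nonempty parts. Let $v$ be the last vertex of the component that has a parent $u$ in the opposite part. A common child of $u$ and $v$ in $C$ would be a later vertex with this property, so there is none. Hence $(K_C)_{uv}=-W_{vu}/\sigma_v^2$, which has absolute value at least $\Lambda^{-3}$. The two parts are therefore joined, and the claim follows.

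\emph{Round 3.} No final cell $C$ contains an edge. So $\Sigma^C_{vu}=W_{vu}$ for $v\in C$ and $u\notin C$, and thresholding $|\tilde\Sigma^C_{vu}|$ at $1/(2\Lambda)$ recovers $G$.

Together with the proof of Theorem~\ref{thm:upper}, the failure probability is at most $\delta/8+\delta/8+5\delta/8<\delta$. The computation consists of polynomially many matrix operations at inverse-polynomial accuracy.
\end{proof}

\subsection{Proof of Proposition \ref{prop:moral}}

\begin{proof}
The graph $\Gamma$ is always contained in the moral graph, so greedy coloring uses at most $D+1$ colors. Fix an edge $u\to v$. In any iteration, let $C$ be the class of $v$.

If $v$ has no child in $C$, the query for $C$ returns $\{u,v\}$. Otherwise let $c$ be the last child of $v$ in $C$. The pair $\{v,c\}$ is not yet in $\Gamma$, since its ends have the same color. By the choice of $c$, its ends have no common child in $C$, so the query returns it. This second case adds a new outgoing edge of $v$ each time, and so occurs at most $\Delta$ times. Hence the first case occurs within $\Delta+1$ iterations.
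\end{proof}

\subsection{Proof of Theorem \ref{thm:discrete}}

\begin{proof}
We answer a moral query with one intervention, using a neighborhood test in the style of \cite{bresler}. Work under the free set $C$. For $v\in C$, $u\ne v$ and $Z\subseteq V\setminus\{u,v\}$, define
\[
J(Z)=\max_{y,a,b,x_Z}\bigl|P(X_v=y\mid X_u=a,x_Z)-P(X_v=y\mid X_u=b,x_Z)\bigr|,
\]
and let
\[
J^*=\min_{|Z|\le D}\ \max_{|Z'|\le D}J(Z\cup Z'),
\]
where $Z,Z'$ range over subsets of $V\setminus\{u,v\}$. If $u$ is not a moral neighbor of $v$, choosing $Z$ to be the moral neighborhood of $v$ shows that $J^*=0$.

Suppose instead that $u\to v$ is an edge whose ends have no common child in $C$. For any $Z$, let $Z'$ consist of the moral neighbors of $v$ other than $u$. Choose $a,b$ and the values of the other parents so that the corresponding rows $p,p'$ of the table of $v$ differ by at least $\gamma$ in some entry. Fix the remaining conditioning values arbitrarily.

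The two conditional laws of $X_v$ are then $ph/z$ and $p'h/z'$. Here $z,z'\le1$ are normalizing constants, and $h(y)\in[\alpha^\Delta,1]$ is the product of the table entries of the free children of $v$. The same $h$ appears in both laws because none of these children has $u$ as a parent. Assume $z\le z'$ by symmetry. Summing over $Y=\{y:p(y)>p'(y)\}$ gives
\[
\sum_{y\in Y}\Bigl(\frac{p(y)h(y)}{z}-\frac{p'(y)h(y)}{z'}\Bigr)\ \ge\ \alpha^\Delta\sum_{y\in Y}\bigl(p(y)-p'(y)\bigr)\ \ge\ \alpha^\Delta\gamma .
\]
The domain has at most $1/\alpha$ elements, so $J^*\ge\beta:=\alpha^{\Delta+1}\gamma$.

Under every intervention, each assignment to $j$ variables has probability at least $\alpha^j$. Estimating all marginals of at most $2D+2$ variables within $\alpha^{2D+1}\beta/20$ therefore estimates the conditional probabilities above within $\beta/5$. Returning the pairs whose empirical $J^*$ exceeds $\beta/2$ then answers the moral query.

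After Algorithm~\ref{alg:moral}, use each final color class as a free set. By Proposition~\ref{prop:moral}, the at most $D$ neighbors of $v$ in $\Gamma$ include its parents, and they are all intervened on when $v$ is free. The conditional table of $X_v$ given these neighbors is therefore its mechanism. Estimating it within $\beta/5$ and thresholding single-coordinate differences at $\gamma/2$ identifies the parents.

We have used at most $(\Delta+2)(D+1)$ interventions. Hoeffding's inequality and a union bound give the stated sample size. Enumerating the sets $Z,Z'$ gives the running time.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}

Setting the variables outside a block $B$ to zero leaves an ASGN network on $G[B]$. Its variables are the averages, over the Gaussian values outside $B$, of the variables under the corresponding randomized intervention. By Jensen's inequality it is again $\Lambda$-regular. In the next lemma, $\Sigma$ is its covariance matrix, and parents and children are taken in $G[B]$.

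\begin{lemma}\label{lem:hubs}
Suppose every entry of $\hat\Sigma-\Sigma$ is at most $\varepsilon/(2L)$ in absolute value. Then step 2 of Algorithm~\ref{alg:hubs} can be carried out in polynomial time, and for every feasible $M$:
\begin{enumerate}
\item[(i)] step 3 uses at most $2\Lambda^4/\varepsilon^2+1$ colors;
\item[(ii)] each $u\in B$ has at most $4L^2\Lambda^{10}$ children $c$ such that step 3 joins $u$ to no member of $\fam(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M^*$ be the matrix with $(M^*X)_u=N_u$. Its rows have $\ell_1$-norm at most $1+t\Lambda\le L-1$, and $(M^*\Sigma)_{pp}=\sigma_p^2\ge\Lambda^{-2}$. The variables $N_u/\sigma_u$ are orthonormal, so Bessel's inequality gives
\[
\sum_u(M^*\Sigma)_{up}^2\le\Lambda^2\sum_u\frac{(\E[N_uX_p])^2}{\sigma_u^2}\le\Lambda^2\,\E X_p^2\le\Lambda^4 .
\]
The entries of $\hat\Sigma$ are at most $2\Lambda^2$ in absolute value. So if every row of $M-M^*$ has $\ell_1$-norm at most $\varepsilon/(4\Lambda^2)$, then $M\hat\Sigma$ is entrywise within $\varepsilon$ of $M^*\Sigma$, and $M$ is feasible. The feasible set is thus a bounded convex set containing a ball of inverse-polynomial radius. The ellipsoid method finds a point in it in polynomial time.

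(i) By \eqref{eq:program}, for each $p$ at most $\Lambda^4/\varepsilon^2$ vertices $u$ satisfy $|(M\hat\Sigma)_{up}|>2\varepsilon$. Every subgraph of the graph in step 3 therefore has average degree at most $2\Lambda^4/\varepsilon^2$. This gives the bound on the number of colors.

(ii) Put $Y_u=(MX)_u$. Then $\E Y_u^2\le L^2\Lambda^2$ and $\E[Y_uX_u]\ge\Lambda^{-2}-2\varepsilon$. For a child $c$ as in the statement, $|\E[Y_uX_p]|\le3\varepsilon$ for all $p\in\fam(c)\setminus\{u\}$. Expanding $N_c=X_c-\sum_pW_{cp}X_p$ and isolating the term $p=u$, we obtain
\[
|\E[Y_uN_c]|\ \ge\ \frac{\Lambda^{-2}-2\varepsilon}{\Lambda}-3\varepsilon t\Lambda\ \ge\ \Lambda^{-3}-5\varepsilon t\Lambda\ =\ \frac1{2\Lambda^3}.
\]
Each such child contributes at least $1/(4\Lambda^8)$ to $\sum_c(\E[Y_uN_c])^2/\sigma_c^2$. By Bessel's inequality this sum is at most $L^2\Lambda^2$, which proves (ii).
\end{proof}

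\begin{proof}[Proof of Theorem \ref{thm:linear}]
\emph{Degrees inside the final blocks.} Call the children counted in Lemma~\ref{lem:hubs}(ii) \emph{exceptional} for $u$ in that iteration. Suppose a child $c$ of $u$ stays in the block of $u$ through all $t$ iterations and is never exceptional for $u$.

In each iteration, $u$ is joined to some $p\in\fam(c)$ in the current block, and the coloring separates $p$ from $u$. Since $c$ stays with $u$, this $p$ is a parent of $c$ other than $u$. The $t$ iterations give $t$ distinct such parents, contradicting the in-degree bound. So inside each final block the out-degree is at most $\Delta=\lceil4tL^2\Lambda^{10}\rceil$. By Lemma~\ref{lem:hubs}(i), there are $(t\Lambda)^{O(t)}$ blocks.

\emph{Moral queries.} Fix a final block $B$ and a free set $C\subseteq B$. Let $\Sigma$ and $\Omega=\Sigma^{-1}$ now denote the covariance and precision matrices of $X_B$, when $X_{B\setminus C}$ is standard Gaussian and $X_{V\setminus B}=0$.

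By \eqref{eq:K}, an off-diagonal entry $\Omega_{uv}$ vanishes unless $u,v$ are moral neighbors in $G[B]$. If $u\to v$, $v\in C$, and $u,v$ have no common child in $C$, then $|\Omega_{uv}|=|W_{vu}|/\sigma_v^2\ge\Lambda^{-3}$. Each vertex lies in at most $\Delta+1$ families, so the rows and columns of $\Omega$ have $\ell_1$-norm at most $L'=(\Delta+1)(t+1)\Lambda^4+1$.

Estimate $\Sigma$ entrywise within $\eta=1/(8\Lambda^3L'^2)$. As in \cite{cai}, use linear programming to find $\hat\Omega$ whose rows have $\ell_1$-norm at most $L'$ and for which all entries of $\hat\Omega\hat\Sigma-I$ are at most $\eta L'$ in absolute value. The true $\Omega$ is feasible. Since
\[
\hat\Omega-\Omega=(\hat\Omega\Sigma-I)\,\Omega,
\]
every entry of $\hat\Omega$ has error at most $2\eta L'^2=\Lambda^{-3}/4$. Thresholding at $\Lambda^{-3}/2$ answers the moral query.

\emph{Reading off the graph.} By Proposition~\ref{prop:moral}, $O(t\Delta^2)$ interventions per block partition it into at most $t(\Delta+1)+1$ sets that contain no edge. Use each such set $C$ as a free set, now with all other variables standard Gaussian. For $v\in C$ and $u\notin C$ we have $\E[X_vX_u]=W_{vu}$. Thresholding the empirical covariances at $1/(2\Lambda)$ recovers $G$.

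The number of interventions is $(t\Lambda)^{O(t)}$. It is also at most $n\,\poly(t,\Lambda)$, since there are never more than $n$ nonempty blocks. Each intervention needs entrywise accuracy $1/\poly(t,\Lambda)$. The bound \eqref{eq:bern} and a union bound give the stated sample size and running time.
\end{proof}

\end{document}
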